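\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\title{The shape of the mean queue lengths as functions of the sharing weight in Markov-modulated coupled queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider a Markov-modulated reflected random walk in the quarter plane that describes two coupled queues. Service takes place in one phase only, and the capacity is split in the proportions $w$ and $1-w$ when both queues are non-empty. We ask which functions of $w$ can occur as a stationary mean queue length, and we answer this on the interval $(w_-,w_+)$ of weights under which both queues drift downwards. For every stable model whose increments have finite second moments, each mean on this interval is, up to an affine normalization, a mixture of translates of the standard Laplace distribution function in the variable $\log\frac{w-w_-}{w_+-w}$. Conversely, every such mixture is a uniform limit of normalized curves of models with prescribed service rates and prescribed positive mean arrival rates. We also prove convexity properties that reach the priority cases $w=0,1$. They turn the first two coefficients of the power series approximation into asymptotically sharp bounds. The representation and the bounds also hold for a priority retrial system with two coupled orbits.
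\end{abstract}

\section{Introduction}
The purpose of this work is to describe how the performance of two coupled queues can depend on the way in which they share their capacity. We study the process $\{(X_1(t),X_2(t),J(t))\}$ of Dimitriou \cite{D2}. Its level $(X_1,X_2)$ moves in $\mathbb Z_+^2$, and its phase $J$ moves in $\{0,1,\ldots,N\}$. A coordinate of the level can decrease only in phase $0$. In that phase queue 1 receives a fraction $w$ of the capacity and queue 2 a fraction $1-w$, unless one of them is empty, in which case the other receives all of it.

A typical example is a two-node network with routing, simultaneous batch arrivals and several failure modes. The weight $w$ is its design parameter. Raising $w$ shortens queue 1 at the expense of queue 2, and the curve $w\mapsto E_w(X_2)$ records this trade-off. In \cite{D2} the curve is approximated by a truncated power series, one model at a time. We ask what the curves of all these models have in common:
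\begin{center}
\emph{Which functions of $w$ can be the mean length of a coupled queue?}
\end{center}

\subsection{Related work}
For a fixed weight, two coupled exponential queues were solved in \cite{FI,KMM}. The boundary value method was developed in \cite{CB} and applied to a tandem system in \cite{RO}, and independent L\'evy inputs were treated in \cite{BI}. These solutions involve contours or factorizations that change with $w$. The power series approximation (PSA) of \cite{WLB} expands the solution in $w$ around a priority system. It was carried over to modulated walks in \cite{D1,D2}.

The closest qualitative results concern monotonicity. Verloop, Ayesta and Borst \cite{VAB} compare two-class processor sharing systems with different weights. Walraevens et al.\ \cite{WVM} prove that the mean work in each of two queues sharing a processor is continuous and strictly monotone in the weight. The two means are tied by a conservation law, as in \cite{Kl}. For discriminatory processor sharing, which is a different discipline, convexity of the processing time of one tagged job in its own priority is used in \cite{WBJ}. We know of no earlier convexity theorem for the present class of walks, nor of a description of the possible curves.

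Three of our tools have familiar antecedents. The comparison of two weights starts from the perturbation argument of Schweitzer \cite{Sc}. The passage from a reflected to a killed chain through a difference operator is in the spirit of the one-dimensional results of \cite{Si,CJ}. The use of a fluid value function as a test function is standard; see \cite{Me}.

\subsection{Contribution}
\paragraph{Fundamental contribution}
We assume stability and finite second moments throughout. There are explicit weights $w_-<w_+$ such that, away from the axes, both queues drift downwards exactly when $w_-<w<w_+$. We call this interval the \emph{window}. Queue 1 needs the share $w_-$ and queue 2 needs the share $1-w_+$. Hence
\begin{equation}\label{odds}
u(w)=\frac{w-w_-}{w_+-w}
\end{equation}
is the ratio in which the \emph{spare} capacity is divided. For $z\in(w_-,w_+)$ put
\begin{equation}\label{Lam}
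\Lambda_z(w)=\begin{cases}
\dfrac{u(w)}{2u(z)},&0\le w\le z,\\[3mm]
1-\dfrac{u(z)}{2u(w)},&z\le w\le1,
\end{cases}
\end{equation}
with $1/u(w_+)=0$. On the window, $\Lambda_z(w)=L(\log u(w)-\log u(z))$, where $L$ is the distribution function of the Laplace density $\frac12e^{-|s|}$. Our results are as follows.
\begin{enumerate}
\item There is a unique finite measure $\mu$ on the window such that
\[
E_w(X_2)=E_{w_-}(X_2)+\kappa_2\int\Lambda_z(w)\,\mu(dz),\qquad w_-\le w\le w_+,
\]
and likewise for $X_1$ with $-\kappa_1$ in place of $\kappa_2$. Here $\kappa_1,\kappa_2$ are explicit positive constants. See Theorem \ref{shape}.
\item The curves on the window obey no other restriction that is preserved by scaling and uniform limits. Every $\mu$ is approached by adding rare and long failure modes, with the service rates and the positive mean arrival rates held fixed. See Theorem \ref{converse}.
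\item $E_w(X_1)$ is convex in $u$ on $[0,w_+)$, and $E_w(X_2)$ is convex in $1/u$ on $(w_-,1]$. Thus each queue has diminishing returns in its own odds. In the variable $w$ itself, the curves can change convexity any number of times. See Theorem \ref{shape} and Remark \ref{infl}.
\end{enumerate}
The main step is a concavity property of the mean time that the walk needs to reach the axes (Lemma \ref{key}). No boundary value problem has to be solved.

\paragraph{Applications}
The values and the slopes at the two priority systems give two-sided bounds on the whole window (Corollary \ref{bounds}). These bounds do not rely on the convergence of the PSA. The representation and the bounds also cover the slotted model of \cite{WLB} and the retrial system of \cite{D2}.

Section \ref{model} describes the model, and Section \ref{basic} relates it to a killed walk. The representation is proved in Section \ref{main} and its converse in Section \ref{conv}. Section \ref{retrial} treats the retrial system, and Section \ref{concl} concludes. Two technical arguments are given in the appendices.

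\section{Model description}\label{model}
The phase $J$ is an irreducible Markov chain with rates $\theta_{k,m}$. The level moves according to the following rules.
\begin{enumerate}
\item In phase $k$ it jumps by $(i,j)\in\mathbb Z_+^2$ at rate $q_{i,j}(k)$, wherever it is.
\item A phase change from $k$ to $m$ adds an independent increment in $\mathbb Z_+^2$, whose law depends only on $(k,m)$.
\item In phase $0$ there are also services. If only queue 1 is non-empty, the level jumps by $(-1,j)$, $j\ge0$, at rate $q^{(1)}_{-1,j}$. If only queue 2 is non-empty, it jumps by $(i,-1)$, $i\ge0$, at rate $q^{(2)}_{i,-1}$. If both are non-empty, these rates are multiplied by $w$ and $1-w$, respectively.
\end{enumerate}
All total rates are finite, and all increments have finite second moments. We assume that $\nu_1=\sum_jq^{(1)}_{-1,j}$ and $\nu_2=\sum_iq^{(2)}_{i,-1}$ are positive.

Delete the time spent outside phase $0$. Each excursion of $J$ then becomes a batch arrival, which is independent of the level and has finite second moments. The censored level process therefore has compound Poisson input. Let $\lambda_i$ be the mean number of arrivals to queue $i$ per unit of censored time.

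The stationary law $\pi_w$ of the censored process is the law of the level given $J=0$. Excursions start at a constant rate, so the level at the start of an excursion also has law $\pi_w$. Consequently
\begin{equation}\label{cens}
E_w(X_i)=\pi_w(x_i)+c_i,\qquad i=1,2,
\end{equation}
where $c_i$ does not depend on $w$.

Choose the time unit so that $\lambda_1+\lambda_2+\nu_1+\nu_2=1$, and uniformize at rate one. Define random steps $\xi,\eta,\zeta$ by drawing one event, with probability equal to its rate at full capacity:
\begin{itemize}
\item for an arrival $(i,j)$, put $\xi=\eta=\zeta=(i,j)$;
\item for a service $(-1,j)$, put $\xi=(-1,j)$ and $\eta=\zeta=0$;
\item for a service $(i,-1)$, put $\eta=(i,-1)$ and $\xi=\zeta=0$.
\end{itemize}
With the remaining probability all three vanish. These integer vectors have finite second moments and satisfy
\begin{equation}\label{steps}
\begin{gathered}
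-1\le\xi_1\le\eta_1,\qquad -1\le\eta_2\le\xi_2,\qquad \eta_1,\xi_2,\zeta_1,\zeta_2\ge0,\\
\kappa_1:=E(\eta_1-\xi_1)>0,\qquad\kappa_2:=E(\xi_2-\eta_2)>0 .
\end{gathered}
\end{equation}
Write
\[
I=\{x_1,x_2\ge1\},\quad B_1=\{x_1\ge1,\,x_2=0\},\quad B_2=\{x_1=0,\,x_2\ge1\},\quad B=B_1\cup B_2 .
\]
Put $P_1f(x)=Ef(x+\xi)$, $P_0f(x)=Ef(x+\eta)$ and $P_w=wP_1+(1-w)P_0$. The transition operator $Q_w$ of the uniformized chain equals $P_w$ on $I$, $P_1$ on $B_1$ and $P_0$ on $B_2$. At the origin, $Q_wf(0)=Ef(\zeta)$.

\begin{remark}\label{general}
Sections \ref{basic} and \ref{main} use only \eqref{steps}, the second moments and the stability condition below. They therefore apply to the slotted model of \cite{WLB}, where $\xi=A-e_1$, $\eta=A-e_2$ and $\zeta=A$ for the vector $A$ of arrivals in a slot.
\end{remark}

\section{The basic equations}\label{basic}
\subsection{Stability condition}
Define $w_-=E\eta_1/\kappa_1\ge0$ and $w_+=1-E\xi_2/\kappa_2\le1$. In terms of the rates,
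\[
\kappa_1=\nu_1+\sum_iiq^{(2)}_{i,-1},\quad\kappa_2=\nu_2+\sum_jjq^{(1)}_{-1,j},\quad
w_-=1-\frac{\nu_1-\lambda_1}{\kappa_1},\quad w_+=\frac{\nu_2-\lambda_2}{\kappa_2}.
\]
The mean step of $P_w$ is
\begin{equation}\label{drift}
\bigl(-\kappa_1(w-w_-),\,-\kappa_2(w_+-w)\bigr).
\end{equation}
Hence $W(x)=x_1/\kappa_1+x_2/\kappa_2$ has the same drift $w_--w_+$ at every state other than the origin. Our standing stability condition is
\begin{equation}\label{stab}
\delta:=w_+-w_->0 .
\end{equation}
For the first numerical example of \cite{D2}, the window is approximately $(0.365,0.683)$.

By Foster's criterion, the origin is reached from every state in finite mean time, so $\pi_w$ exists and is unique. Moreover $Q_wW^2-W^2\le-2\delta W+C$ for a constant $C$, which gives $\pi_w(W)<\infty$.

We shall also use that
\begin{equation}\label{balance}
\pi_w(Q_wV-V)=0\qquad\text{for every $V$ with a Lipschitz gradient on }\mathbb R_+^2 .
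\end{equation}
Indeed, the one-step increment of $V$ is integrable in stationarity. One can therefore truncate $V$ at $\pm m$ and let $m\to\infty$ by dominated convergence.

\subsection{The killed walk}
Define
\[
Df=\one_I(P_1f-P_0f),\qquad K_wf=\one_IP_w(\one_If).
\]
Then $Q_w-Q_v=(w-v)D$. On functions that vanish off $I$ we also have $K_w-K_v=(w-v)D$.

Let $\tau$ be the exit time from $I$ of the walk $P_w$, and put
\[
t_w(x)=E_x\tau=\sum_{n\ge0}K_w^n\one_I(x).
\]
This function vanishes off $I$ and solves $(\Id-K_w)t_w=\one_I$. By \eqref{drift} and optional stopping, $t_w\le W/\delta$.

We need a comparison principle. Suppose that $f$ vanishes off $I$, that $|f|\le CW$, and that $c$ is a real constant. Then
\begin{equation}\label{comp}
(\Id-K_w)f\ge c\ \text{ on }I\quad\Longrightarrow\quad f\ge c\,t_w .
\end{equation}
To see this, iterate to obtain $f\ge c\sum_{k<n}K_w^k\one_I+K_w^nf$. On $\{\tau>n\}$, the value of $W$ at time $n$ is at most $W(x)$ plus the sum of its absolute increments up to time $\tau$. This sum is integrable by Wald's identity, so $K_w^nf\to0$.

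\begin{theorem}\label{identity}
For every function $f$ of at most linear growth,
\begin{equation}\label{inter}
DQ_wf=K_wDf .
\end{equation}
Moreover, there is a continuous nondecreasing function $F$ on $[0,1]$, with $F(w_-)=0$, such that
\begin{equation}\label{means}
E_w(X_1)=E_{w_-}(X_1)-\kappa_1F(w),\qquad E_w(X_2)=E_{w_-}(X_2)+\kappa_2F(w),
\end{equation}
and
\begin{equation}\label{two}
F(w)-F(v)=(w-v)\,\pi_v(t_w),\qquad v,w\in[0,1].
\end{equation}
\end{theorem}
\begin{proof}
On $I\cup B_2$ we have $Q_wf=P_0f+wDf$, and on $I\cup B_1$ we have $Q_wf=P_1f-(1-w)Df$. If $x\in I$, then $x+\xi\in I\cup B_2$ and $x+\eta\in I\cup B_1$. Therefore, on $I$,
\[
DQ_wf=P_1P_0f+wP_1Df-P_0P_1f+(1-w)P_0Df .
\]
The convolutions $P_0$ and $P_1$ commute, and \eqref{inter} follows.

For bounded $f$, the invariance of $\pi_v$ and \eqref{inter} give
\[
\pi_vQ_w^{n+1}f-\pi_vQ_w^nf=(w-v)\pi_vDQ_w^nf=(w-v)\pi_vK_w^nDf .
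\]
The right side is summable because $\pi_v(t_w)<\infty$. The Ces\`aro limit of $\pi_vQ_w^nf$ is $\pi_wf$. Hence
\[
\pi_wf-\pi_vf=(w-v)\sum_{n\ge0}\pi_vK_w^nDf .
\]
Take $f=\min(x_i,m)$ and let $m\to\infty$. We have $|Df|\le\kappa_i$, and $Df$ tends to $-\kappa_1\one_I$ for $i=1$ and to $\kappa_2\one_I$ for $i=2$. With \eqref{cens}, this proves \eqref{means} and \eqref{two}. Monotonicity and continuity follow from $0\le t_w\le W/\delta$.
\end{proof}

\section{The shape of the mean queue lengths}\label{main}
By \eqref{two}, the curve $F$ is governed by $t_w$. We first examine $t_w(x)$ as a function of $x$, and then as a function of $w$. Write $\nabla_if(x)=f(x+e_i)-f(x)$ for $x\in\mathbb Z_+^2$.

\begin{lemma}\label{space}
Let $w\in[0,1]$ and $t=t_w$.
\begin{enumerate}
\item[(i)] $\nabla_1t$ is nonnegative and nondecreasing in $x_2$, and $\nabla_2t$ is nonnegative and nondecreasing in $x_1$.
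\item[(ii)] $\kappa_1\nabla_1t\le1/(w-w_-)$ if $w>w_-$, and $\kappa_2\nabla_2t\le1/(w_+-w)$ if $w<w_+$.
\item[(iii)] If $w_-\le w\le w_+$, then $t$ is concave in each coordinate separately.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

One passes from $x+\eta$ to $x+\xi$ by $\xi_2-\eta_2$ steps up and $\eta_1-\xi_1$ steps to the left. Thus (i) and (ii) give
\begin{equation}\label{Dt}
Dt_v\ge-\frac1{v-w_-}\quad(v>w_-),\qquad\qquad Dt_v\le\frac1{w_+-v}\quad(v<w_+).
\end{equation}

\begin{lemma}\label{key}
Fix $x\in I$.
\begin{enumerate}
\item[(i)] $(w-w_-)\,t_w(x)$ is nondecreasing on $(w_-,1]$, and $(w_+-w)\,t_w(x)$ is nonincreasing on $[0,w_+)$.
\item[(ii)] $(w-w_-)(w_+-w)\,t_w(x)$ is concave on $(w_-,w_+)$.
\end{enumerate}
\end{lemma}
\begin{proof}
On $I$ we have $(\Id-K_w)t_v=1-(w-v)Dt_v$. By \eqref{Dt}, this is at most $(w-w_-)/(v-w_-)$ when $w_-<v<w$, and at most $(w_+-w)/(w_+-v)$ when $w<v<w_+$. Part (i) follows from \eqref{comp} applied to $-t_v$.

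For part (ii), fix $v$ in the window and abbreviate
\[
a=v-w_-,\qquad b=w_+-v,\qquad t=t_v,\qquad K=K_v,\qquad Q=Q_v .
\]
Put
\[
g=Dt,\qquad h=\sum_{n\ge0}K^ng,\qquad H=\one_I+(a-b)g-ab\,Dh .
\]
By \eqref{Dt}, $-1/a\le g\le1/b$. Therefore
\begin{equation}\label{hb}
-t/a\le h\le t/b,\qquad(\Id-K)h=g,\qquad|H|\le CW .
\end{equation}
Steps 1--3 show that $H\ge0$, and Step 4 deduces the concavity.

\emph{Step 1: an equation for $H$.}
Let $\omega$ equal $v$ on $B_2$, $-(1-v)$ on $B_1$, and $0$ on $I$. From $I$, a step $\xi$ can enter only the part $B_2$ of $B$, and a step $\eta$ can enter only $B_1$. Hence, for any $\psi$ of at most linear growth,
\begin{equation}\label{om}
D(\omega\psi)=P_v(\one_B\psi)\qquad\text{on }I .
\end{equation}
Extend $g$ from $I$ to a function $\hat g$ on $I\cup B$ by setting
\[
\hat g=-(1+Qt)/\omega\qquad\text{on }B .
\]
The operator $D$ does not use values at the origin. Away from the origin,
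\[
t-Qt=1+\omega\hat g,\qquad h-Qh=\hat g-\one_B(\hat g+Qh).
\]
Apply $D$, and use \eqref{inter} and \eqref{om}. On $I$ this gives
\[
(\Id-K)g=P_v(\one_B\hat g),\qquad
(\Id-K)Dh=D\hat g-P_v\Bigl(\one_B\frac{\hat g+Qh}{\omega}\Bigr).
\]
Also $(\Id-K)\one_I=P_v\one_B$ on $I$. Combining the three identities, we obtain on $I$
\begin{equation}\label{Heq}
(\Id-K)H=-ab\,D\hat g+P_v(\one_B\hat H),\qquad
\hat H:=1+(a-b)\hat g+ab\,\frac{\hat g+Qh}{\omega}.
\end{equation}

\emph{Step 2: $\hat H\ge0$ on $B$.}
Consider first $B_2$. Since $t$ vanishes on the axes, Lemma \ref{space}(ii) gives $Qt\le E\eta_1/(\kappa_1a)=w_-/a$. Thus $1+Qt\le v/a$, that is, $1+a\hat g\ge0$. By \eqref{hb}, $Qh\ge-Qt/a=(1+v\hat g)/a$. Substitution yields
\[
\hat H\ge(1+a\hat g)\Bigl(1+\frac bv\Bigr)\ge0 .
\]
On $B_1$ we have $Qt\le E\xi_2/(\kappa_2b)=(1-w_+)/b$, that is, $1-b\hat g\ge0$. Moreover $Qh\le Qt/b=((1-v)\hat g-1)/b$. Hence
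\[
\hat H\ge(1-b\hat g)\Bigl(1+\frac a{1-v}\Bigr)\ge0 .
\]

\emph{Step 3: $D\hat g\le0$.}
We claim that $\hat g$ is nondecreasing along every row $x_2\ge1$ and nonincreasing along every column $x_1\ge1$. For $x\in I$,
\[
\nabla_i\hat g(x)=E\bigl[\nabla_it(x+\xi)-\nabla_it(x+\eta)\bigr].
\]
By \eqref{steps} and Lemma \ref{space}(i),(iii), this is nonnegative for $i=1$ and nonpositive for $i=2$.

It remains to check the first step away from each axis. On $I\cup B_2$ we have $v\hat g=t-1-P_0t$. So, for $j\ge1$,
\[
v\,\nabla_1\hat g(0,j)=t(1,j)-E\nabla_1t(\eta_1,j+\eta_2)\ge t(1,j)-Et(1,j+\eta_2)\ge0 .
\]
The first inequality uses concavity in $x_1$. The second is Jensen's inequality, since $t(1,\cdot)$ is concave and nondecreasing and $E\eta_2<0$. Similarly, $(1-v)\hat g=1+P_1t-t$ on $I\cup B_1$. So, for $i\ge1$,
\[
(1-v)\nabla_2\hat g(i,0)=E\nabla_2t(i+\xi_1,\xi_2)-t(i,1)\le Et(i+\xi_1,1)-t(i,1)\le0 .
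\]
This proves the claim.

For $x\in I$, go from $x+\xi$ to $x+\eta$, first to the right along the row $x_2+\xi_2\ge1$ and then down the column $x_1+\eta_1\ge1$. The function $\hat g$ does not decrease along this path, so $D\hat g(x)\le0$. The right side of \eqref{Heq} is therefore nonnegative, and \eqref{comp} gives $H\ge0$.

\emph{Step 4: a supporting line.}
Let $w=v+\varepsilon\in[0,1]$. Put
\[
p(w)=(w-w_-)(w_+-w)=ab+(b-a)\varepsilon-\varepsilon^2,\qquad
\psi_w=ab\,t+\varepsilon\bigl((b-a)t+ab\,h\bigr).
\]
Using $K_w=K+\varepsilon D$ on functions that vanish off $I$, we find on $I$
\[
(\Id-K_w)\psi_w=ab+(b-a)\varepsilon-\varepsilon^2\bigl((b-a)g+ab\,Dh\bigr)=p(w)+\varepsilon^2H\ge p(w).
\]
By \eqref{comp}, $p(w)t_w\le\psi_w$. The right side is affine in $w$, and equality holds at $w=v$. So $p(w)t_w(x)$ has a supporting line from above at every point of the window, which proves (ii).
\end{proof}

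We can now state and prove the first main result.

\begin{theorem}\label{shape}
Assume finite second moments and the stability condition \eqref{stab}. Let $F$ be as in \eqref{means}.
\begin{enumerate}
\item[(i)] $F$ is a concave function of $u$ on $[0,w_+)$ and a convex function of $1/u$ on $(w_-,1]$.
\item[(ii)] There is a unique finite nonnegative measure $\mu$ on $(w_-,w_+)$ such that
\begin{equation}\label{rep}
F(w)=\int\Lambda_z(w)\,\mu(dz),\qquad w_-\le w\le w_+ .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Note that $u=\delta/(w_+-w)-1$. By \eqref{two}, for distinct $v,w<w_+$,
\[
\frac{F(w)-F(v)}{u(w)-u(v)}=\frac{w_+-v}{\delta}\,\pi_v\bigl((w_+-w)t_w\bigr).
\]
For each $v$, this is nonincreasing in $w$ by Lemma \ref{key}(i). Thus $F$ is concave in $u$. Likewise, for $v,w>w_-$, the difference quotient of $F$ with respect to $-1/u$ equals $\delta^{-1}(v-w_-)\pi_v((w-w_-)t_w)$. This is nondecreasing in $w$, which proves (i).

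For (ii), parametrize the window by $w(u)=(w_-+uw_+)/(1+u)$, $u>0$, and put $\varphi(s)=F(w(e^s))$. Fix $s$, and let $u_0=e^s$ and $v=w(u_0)$. By Lemma \ref{key}(ii), $p(w)\pi_v(t_w)$ is concave in $w$, and so it is an infimum of affine functions of $w$. Since $(1+u)w(u)$ is affine in $u$, the function
\[
u\longmapsto(1+u)\,p(w(u))\,\pi_v(t_{w(u)})
\]
is concave. We have
\[
p(w(u))=\frac{\delta^2u}{(1+u)^2},\qquad w(u)-v=\frac{\delta(u-u_0)}{(1+u)(1+u_0)}.
\]
Put $u=u_0y$, use \eqref{two}, and divide by $\delta(1+u_0)$. We conclude that, for every $s$, the function
\begin{equation}\label{C}
y\longmapsto\frac{y\,\bigl(\varphi(s+\log y)-\varphi(s)\bigr)}{y-1},\qquad y>0,\ y\ne1,
\end{equation}
is the restriction of a concave function on $(0,\infty)$.

The function $\varphi$ is continuous and bounded, with limits $0$ at $-\infty$ and $F(w_+)$ at $+\infty$. We show in Appendix \ref{appB} that these properties imply $\varphi(s)=\int L(s-\sigma)\,m(d\sigma)$ for a unique finite nonnegative measure $m$ on $\mathbb R$. The image of $m$ under $\sigma\mapsto w(e^\sigma)$ is the required $\mu$.
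\end{proof}

\subsection{Performance bounds}
The one-sided derivatives
\[
d_0=\frac{d}{dw}E_w(X_2)\Big|_{w=0},\qquad d_1=-\frac{d}{dw}E_w(X_1)\Big|_{w=1}
\]
exist by Theorem \ref{shape}(i), and they are finite by \eqref{two}. They are the first-order coefficients of the PSA at the two priority systems.

\begin{corollary}\label{bounds}
Under the assumptions of Theorem \ref{shape},
\begin{align}
E_w(X_2)-E_0(X_2)&\le d_0\,\frac{w\,w_+}{w_+-w},&&0\le w<w_+,\label{b1}\\
E_w(X_1)-E_1(X_1)&\le d_1\,\frac{(1-w)(1-w_-)}{w-w_-},&&w_-<w\le1.\label{b2}
\end{align}
On the window, $F$ is continuously differentiable and
\begin{equation}\label{b3}
(w-w_-)(w_+-w)F'(w)\le\delta\,\min\{F(w),\,F(w_+)-F(w)\}.
\end{equation}
\end{corollary}
\begin{proof}
Inequalities \eqref{b1} and \eqref{b2} are the tangent line inequalities of Theorem \ref{shape}(i) at $w=0$ and $w=1$. For \eqref{b3}, differentiate \eqref{rep}, using $L'=\min(L,1-L)$ and $(\log u)'=\delta/((w-w_-)(w_+-w))$.
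\end{proof}

By \eqref{means}, $\kappa_2E_w(X_1)+\kappa_1E_w(X_2)$ is constant. Thus \eqref{b1} and \eqref{b2} bound each mean from both sides on the window. Inequality \eqref{b3} rules out an abrupt transition inside the window. A subinterval of length $\ell$ in $\log u$ carries at most the fraction $\ell/2$ of the total change over the window, whatever the batches and the failure modes are.

\section{Approximation of an arbitrary mixture}\label{conv}
We now show that Theorem \ref{shape}(ii) cannot be strengthened. Call a model \emph{elementary} if it has the following properties: in each phase the arrivals form two independent Poisson streams of single jobs; each failure mode is entered from phase $0$ and returns to it; and phase changes do not move the level. If the services are nearest-neighbour steps, an elementary model is a two-dimensional quasi-birth-and-death process.

\begin{theorem}\label{converse}
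Fix the service rates and $\lambda_1,\lambda_2>0$ so that \eqref{stab} holds. Let $\mu$ be a non-zero finite nonnegative measure on $(w_-,w_+)$. There are elementary models with these service rates and mean arrival rates, and constants $C_n>0$, such that their curves $F_n$ satisfy
\[
\frac{F_n(w)}{C_n}\longrightarrow\int\Lambda_z(w)\,\mu(dz)\qquad\text{uniformly on }[w_-,w_+].
\]
If $\mu$ has finite support, the convergence can be made uniform on $[0,1]$.
\end{theorem}
\begin{proof}
Note that $0<w_-<w_+<1$. Suppose first that $\mu$ has masses $\mu_k$ at points $z_k$, $k=1,\ldots,N$. Put $a_k=z_k-w_-$ and $b_k=w_+-z_k$. The $n$th model has $N$ failure modes, with
\[
\theta_{0,k}=\frac{\delta\mu_k}{2a_kb_k}\,n^{-3/2},\qquad\theta_{k,0}=\frac1n,
\]
and with arrival rates $(\kappa_1a_k,\kappa_2b_k)$ in mode $k$. The failure modes contribute $O(n^{-1/2})$ to $\lambda_1$ and $\lambda_2$. For large $n$ we can therefore choose positive arrival rates in phase $0$ that give the prescribed totals.

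We work in the coordinates $y_i=x_i/\kappa_i$, so that $W=y_1+y_2$. Let $A_k$ be the batch produced by mode $k$, in these coordinates. On a suitable probability space, $A_k/n\to\mathcal E\,(a_k,b_k)$ in $L^2$, where $\mathcal E$ is a standard exponential variable.

\emph{A test function.}
Fix $w\in\{0,1\}\cup(w_-,w_+)$, and write $a=w-w_-$ and $b=w_+-w$. Put
\[
V^-(y)=\frac{y_2^2}{2b},\qquad V^+(y)=\frac{(y_1+y_2)^2}{2\delta}-\frac{y_1^2}{2a}.
\]
Let $V=V^-$ if $w=0$, and $V=V^+$ if $w=1$. For $w$ in the window, let $V=V^+$ where $by_1\le ay_2$, and $V=V^-$ elsewhere. Since
\[
V^--V^+=\frac{(ay_2-by_1)^2}{2ab\delta},
\]
in all cases $V$ is homogeneous of degree two and has a Lipschitz gradient.

Let $d(y)$ be the mean step of $Q_w$. We claim that $d\cdot\nabla V=-y_2$ everywhere. On $I$ we have $d=(-a,-b)$, and both $V^-$ and $V^+$ satisfy the identity. This also covers $B_2$ when $w=0$ and $B_1$ when $w=1$. In the remaining cases, $\nabla V=0$ on $B_1$ and at the origin. On $B_2$ we have $\nabla V=(y_2/\delta,y_2/\delta)$, and the components of $d$ add up to $-\delta$. The claim follows.

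\emph{Estimates.}
Services and single arrivals contribute $O(1)$ to $Q_wV-V-d\cdot\nabla V$, uniformly in $y$ and $n$. For a batch, the Lipschitz gradient and $V(0)=0$, $\nabla V(0)=0$ give
\[
V(y+A)-V(y)-A\cdot\nabla V(y)=V(A)+O(|y|\,|A|).
\]
Consequently
\[
Q_wV-V=-y_2+\sum_k\theta_{0,k}EV(A_k)+O\bigl(1+n^{-1/2}W\bigr).
\]
The second moment of a step is $O(n^{1/2})$. So \eqref{balance} applied to $W^2$ gives $\pi_w(W)=O(n^{1/2})$. Now apply \eqref{balance} to $V$, and use $E\mathcal E^2=2$. We obtain
\begin{equation}\label{Gn}
G_n(w):=n^{-1/2}\pi_w(y_2)\longrightarrow\sum_k\frac{\delta\mu_k}{a_kb_k}V(a_k,b_k)
=\sum_k\mu_k\Bigl(\Lambda_{z_k}(w)+\frac1{2u(z_k)}\Bigr).
\end{equation}
For the last equality, note that $V(a_k,b_k)$ is given by $V^-$ if $w\le z_k$ and by $V^+$ if $w\ge z_k$. Then use $\delta/b=1+u(w)$ and $\delta/a=1+1/u(w)$.

\emph{The remaining weights.}
The function $G_n$ differs from $n^{-1/2}F_n$ by a constant, so it is concave in $u$ on $[0,w_+)$. The last expression in \eqref{Gn} is affine in $u$ on $[0,\min_kz_k]$. On $(0,w_-]$, the function $G_n$ lies above its chord from $0$ to a point of $(w_-,\min_kz_k)$. It also lies below the extension of its secant through two points of that interval. Both lines converge to the same affine function. Hence $G_n$ converges to the last expression in \eqref{Gn} on $(0,w_-]$ too.

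The interval $[w_+,1)$ is treated in the same way, using convexity in $1/u$. The $G_n$ are monotone and their limit is continuous, so the convergence is uniform on $[0,1]$. Subtracting the value at $w_-$ proves the theorem for finite support, with $C_n=\sqrt n$.

A general $\mu$ is a weak limit of finitely supported measures with the same mass. For $w\in[w_-,w_+]$, the function $z\mapsto\Lambda_z(w)$ is bounded and continuous. The corresponding mixtures therefore converge pointwise, and by monotonicity uniformly, on $[w_-,w_+]$. A diagonal choice completes the proof.
\end{proof}

\begin{remark}
The bounds \eqref{b1} and \eqref{b2} are asymptotically sharp. Let $\mu$ be a point mass at $z$. Then $G_n(w)\to C/(w_+-w)$ on $[0,z]$, for some $C>0$. Lemma \ref{space}(ii) gives $t_w\le y_2/(w_+-w)$, so $d_0\le\kappa_2\pi_0(y_2)/w_+$ by \eqref{two}. It follows that the ratio of the two sides of \eqref{b1} tends to $1$ for every $w\in(0,z]$. By symmetry, the same holds for \eqref{b2} on $[z,1)$.
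\end{remark}

\begin{remark}\label{infl}
As a function of $w$, the curve can change convexity any number of times. Take $a_k=\varepsilon^{2^k}$, $k=1,\ldots,N$, and choose the masses so that the limit curve has derivative
\[
\sum_k\min\Bigl\{\frac{b_k}{w_+-w},\frac{a_k}{w-w_-}\Bigr\}^2 .
\]
The slope of this sum is at least $2/\delta-2Na_k$ immediately to the left of $z_k$. It is at most $-2/a_k+2N/b_k$ immediately to the right. For small $\varepsilon$, the limit curve is thus strictly convex on the left of each $z_k$ and strictly concave on the right. For large $n$, the curve $F_n$ alternately fails to be concave and fails to be convex on these $2N$ intervals.
\end{remark}

\section{Application: a priority retrial system with two coupled orbits}\label{retrial}
Consider the retrial system of \cite[Section 7]{D2}. Three Poisson streams, of total rate $\gamma>0$, feed one server, and all jobs have the same exponential service time distribution. A job that finds the server idle starts service. Otherwise, a job of class $0$ joins a finite priority line if there is room, and a job of class $i=1,2$ joins orbit $i$. The orbits try to seize the server at rates $w\alpha_1$ and $(1-w)\alpha_2$ if both are non-empty. Orbit $i$ tries at rate $\alpha_i>0$ if it is the only non-empty one. Let $X_i$ be the length of orbit $i$.

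Let $\beta$ be the mean length of a busy period of the server, and let $A$ be the vector of jobs that join the orbits during it. The law of the busy period and of $A$ does not depend on $w$, on the orbit lengths, or on how the period began. Put
\[
r_i=\gamma+\alpha_i,\qquad\kappa_i=\frac{\alpha_i}{r_i},\qquad\hat w=\frac{wr_1}{wr_1+(1-w)r_2}.
\]
Observe the orbits whenever an idle period starts. This gives a chain $Q_{\hat w}$ of the type in Remark \ref{general}, with
\[
\xi=A-\iota_1e_1,\qquad\eta=A-\iota_2e_2,\qquad\zeta=A,
\]
where $\iota_i$ is a Bernoulli variable of mean $\kappa_i$, independent of $A$. The window of this chain has the endpoints $\hat w_-=EA_1/\kappa_1$ and $\hat w_+=1-EA_2/\kappa_2$.

\begin{theorem}
Assume that $\hat w_-<\hat w_+$, and let $w_\pm$ be the preimages of $\hat w_\pm$ under $w\mapsto\hat w$. Then the time-stationary mean orbit lengths satisfy \eqref{means}, with some positive constants in place of $\kappa_1,\kappa_2$, for a function $F$ that obeys Theorem \ref{shape} and Corollary \ref{bounds}.
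\end{theorem}
\begin{proof}
Let $\pi$ be the stationary law of $Q_{\hat w}$. Let $\chi_1(x)$ and $\chi_2(x)$ be the probabilities that the step from $x$ is drawn as $\xi$ and as $\eta$, respectively. An idle period started at $x$ and the following busy period have total mean length
\[
\ell(x)=\frac{\chi_1(x)}{r_1}+\frac{\chi_2(x)}{r_2}+\frac{\one_{\{x=0\}}}{\gamma}+\beta .
\]
The mean integral of $X_1$ over this cycle is $x_1\ell(x)-\beta\kappa_1\chi_1(x)$ plus a constant.

Equation \eqref{balance} with $V=x_i$ gives $\kappa_i\pi(\chi_i)=EA_i$. So $\pi(\chi_1)$, $\pi(\chi_2)$, $\pi(\{0\})$ and $\pi(\ell)$ do not depend on $w$. With $V=x_1^2$, it then shows that $\pi(x_1\chi_1)-\hat w_-\pi(x_1)$ does not depend on $w$. Since $x_1\chi_2=x_1-x_1\chi_1$, the semi-Markov reward formula yields
\[
E_w(X_1)=\frac{\hat w_-/r_1+(1-\hat w_-)/r_2+\beta}{\pi(\ell)}\,\pi(x_1)+\text{const}.
\]
The same argument applies to $X_2$.

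Finally, $w\mapsto\hat w$ is an increasing M\"obius bijection of $[0,1]$. Hence $(\hat w-\hat w_-)/(\hat w_+-\hat w)$ is a positive constant multiple of $u(w)$. Both conclusions of Theorem \ref{shape} are invariant under such a rescaling of $u$, and Corollary \ref{bounds} follows from them.
\end{proof}

\section{Conclusion}\label{concl}
For stable models with finite second moments, we have determined the trade-off curves of two coupled queues on the window, up to scaling and uniform limits. In the logarithm of the odds on spare capacity, every non-constant normalized curve is the distribution function of a standard Laplace variable plus an independent variable. The law of the second variable can be approximately prescribed. Each extreme curve $\Lambda_z$ comes from one rare failure mode, whose backlog clears from both queues at the same time, on the fluid scale, when $w=z$.

Outside the window we have proved convexity in the odds, but not a full characterization. We have also not treated service in several phases, or more than two queues.

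\appendix
\section{Proof of Lemma \ref{space}}\label{appA}
Let $S(k)=(S_1(k),S_2(k))$ be the walk $P_w$ on $\mathbb Z^2$, started at the origin. Let $T_i(m)\le\infty$ be the first time at which $S_i=-m$. Neither coordinate can decrease by more than one in a step. Hence $T_i(m)$ is nondecreasing in $m$, and
\[
t(i,j)=E\min\{T_1(i),T_2(j)\},\qquad i,j\ge0 .
\]

The increment $\nabla_1t(i,j)$ is the mean length of $(T_1(i),T_1(i+1)]\cap[0,T_2(j)]$. It is therefore nonnegative and nondecreasing in $j$. If $w>w_-$, it is at most $ET_1(1)$, which equals $1/(\kappa_1(w-w_-))$ by \eqref{drift} and Wald's identity. The same holds with the coordinates exchanged. This proves (i) and (ii).

For (iii), put $t^{(n)}(i,j)=E\min\{T_1(i),T_2(j),n\}$. This function is nondecreasing in $i$, $j$ and $n$. We prove by induction on $n$ that it is concave in each coordinate. The case $n=0$ is trivial.

Assume the claim for all indices smaller than $n$, and fix $j$. For $k\le\min\{T_2(j),n\}$, define
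\[
Z_k=t^{(n-k)}\bigl(1,\,j+S_2(k)\bigr).
\]
Since $w\le w_+$, the steps of $S_2$ have nonpositive mean. The function $t^{(n-k-1)}(1,\cdot)$ is concave and nondecreasing. So, for $k<\min\{T_2(j),n\}$, Jensen's inequality gives
\[
E\bigl[Z_{k+1}\mid S(0),\ldots,S(k)\bigr]\le t^{(n-k-1)}\bigl(1,j+S_2(k)\bigr)\le Z_k .
\]
Thus $Z$, stopped at $\min\{T_2(j),n\}$, is a bounded supermartingale.

Let $\sigma_i=\min\{T_1(i),T_2(j),n\}$. We claim that
\[
t^{(n)}(i+1,j)-t^{(n)}(i,j)=EZ_{\sigma_i}.
\]
If $\sigma_i$ equals $T_2(j)$ or $n$, then the two truncated exit times agree and $Z_{\sigma_i}=0$. Otherwise, the walk started from $(i+1,j)$ is at $(1,j+S_2(\sigma_i))$ at time $\sigma_i$, and the strong Markov property applies. This proves the claim.

Since $\sigma_i\le\sigma_{i+1}$, optional stopping shows that $EZ_{\sigma_i}$ is nonincreasing in $i$. Hence $t^{(n)}$ is concave in its first coordinate. Concavity in the second follows in the same way from $w\ge w_-$. Letting $n\to\infty$ completes the proof.\qed

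\section{The Laplace representation}\label{appB}
Let $\varphi$ be continuous and bounded, with limits $0$ at $-\infty$ and $M$ at $+\infty$. Suppose that \eqref{C} is the restriction of a concave function for every $s$. Let $\varphi_n$ be the convolutions of $\varphi$ with smooth probability densities whose compact supports shrink to $0$.

The three-point inequalities expressing concavity in \eqref{C} are linear in $\varphi$ and hold for every $s$. They therefore also hold for $\varphi_n$. For this smooth function, put $y=1+\varepsilon$ in \eqref{C}. Taylor's formula gives
\[
\varphi_n'(s)+\frac{\varphi_n'(s)+\varphi_n''(s)}2\,\varepsilon
+\frac{\varphi_n'''(s)-\varphi_n'(s)}6\,\varepsilon^2+O(\varepsilon^3).
\]
Concavity forces $\varphi_n'''\le\varphi_n'$. Thus $R_n:=\varphi_n-\varphi_n''$ is nondecreasing. Since $\varphi$ has limits at $\pm\infty$, the function $\varphi_n''$ tends to $0$ there. Hence $R_n$ increases from $0$ to $M$.

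The difference $\varphi_n-L'*R_n$ is a bounded solution of $f''=f$, so it vanishes. By Helly's theorem, a subsequence of $R_n$ converges almost everywhere to a nondecreasing function $R$ with values in $[0,M]$. Dominated convergence gives $\varphi=L'*R$. It follows that $R$ has the same limits at $\pm\infty$ as $\varphi$. With $m=dR$, Fubini's theorem now gives
\[
\varphi(s)=\int L(s-\sigma)\,m(d\sigma).
\]
Any such representation implies $m=\varphi'-\varphi'''$ in the sense of distributions, which proves uniqueness.\qed

\end{document}
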